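# NESTED ELLIPSOIDS FOR EXACT GAUSSIAN MIXTURE TRANSPORT BY SORTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sorting the components of two Gaussian mixtures gives a cheap coupling whose cost can far exceed the mixture Wasserstein distance. We ask which property, checked on each mixture separately, makes sorting exact. We show that it suffices for the one-standard-deviation ellipsoids of each mixture to be nested. The covariances need not commute, and the means may move in unrelated directions. The reason is a Monge inequality for the Bures–Wasserstein cost under ellipsoid inclusion, which fails for both Cholesky and principal-root costs. The condition is maximal. Moreover, nested mixtures are exactly those whose components are optimally matched to their own images under every invertible affine map. If two mixtures are nested only at $r$ and $r'$ standard deviations, sorting is within the sharp factor $\max\{1,rr'\}$ in squared distance. Bounded conditioning enlarges the exact range. For dimension $d$ and condition numbers at most $\kappa\ge2$, the threshold for $rr'$ has order $\sqrt{x/(1+\ln x)}$, where $x=\max\{1,d/\kappa\}$.

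## 1 INTRODUCTION

Mixture Wasserstein (MW) compares Gaussian mixtures by transporting mass between their components (Chen et al., 2019; Delon & Desolneux, 2020). Its standard evaluation prices every pair of components with the Bures–Wasserstein (BW) formula and then solves a linear program. On the real line, a sort replaces the linear program and most of the prices. We look for Gaussian mixtures in any dimension that allow the same shortcut without error.

Existing accelerations change the distance. Slicing compares projected components (Piening & Beinert, 2025). Hilbert curve projection matches points by their ranks along a curve (Li et al., 2024). Hilbert Mixture Wasserstein (HMW) applies that idea to means and Cholesky factors, ordering each mixture once for all later comparisons (Anonymous, 2027). The authors of HMW prove equality with MW when all covariances are diagonal and both mixtures are ordered along one common line in feature space. They also give a bound assuming that the ordered cost matrix is nearly Monge. Both hypotheses concern the two mixtures jointly.

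The role of Monge matrices is classical. They are the costs for which ordered matching is optimal under all weights (Hoffman, 1963; Burkard et al., 1996). The difficulty is to find geometric conditions that make BW costs Monge. For Gaussians with a common mean, one condition follows quickly from known facts. The covariance gradient of BW is expressed by a matrix geometric mean (Bhatia et al., 2019), and that mean is monotone in the Loewner order (Kubo & Ando, 1980). This argument does not control moving means, whose contribution can have either sign.

We prove that covariance growth compensates for the motion of the means whenever the Gaussian ellipsoids are nested. We then show that this condition is maximal, give a sharp approximation factor beyond it, and determine how the exact range depends on dimension and conditioning. We know of no earlier statement of these results. The proofs combine established tools: ellipsoidal calculus (Kurzhanski & Vályi, 1997), the S-lemma (Pólik & Terlaky, 2007), balanced coordinates (Moore, 1981), and rational orthogonal functions (Takenaka, 1925). Our use of a rational function that is small on the spectrum follows a standard idea for Cauchy matrices (Beckermann & Townsend, 2017).

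## 2 Problem and Geometric Motivation

### 2.1 Ordered Mixture Transport

Covariances are symmetric positive definite (SPD) except in explicitly taken limits. For $G=\mathcal N(\mu,\Sigma)$ and $F=\mathcal N(\nu,\Lambda)$, the squared Gaussian transport cost is (Gelbrich, 1990)

$$c(G,F)=\|\mu-\nu\|^2+\operatorname{tr}\Sigma+\operatorname{tr}\Lambda-2f(\Sigma,\Lambda),\qquad f(\Sigma,\Lambda)=\operatorname{tr}(\Sigma^{1/2}\Lambda\Sigma^{1/2})^{1/2}.$$

It extends continuously to singular covariances. Let $\mathcal P=\sum_{i=1}^K a_i\delta_{G_i}$ and $\mathcal Q=\sum_{j=1}^M b_j\delta_{F_j}$, each with positive weights and distinct components. Their MW distance $D$ is given by

$$D^2=\min_{\pi\in\Pi(a,b)}\sum_{ij}\pi_{ij}\,c(G_i,F_j),$$

where $\Pi(a,b)$ is the set of couplings.

Given an order on each mixture, lay its weights end to end along $(0,1]$. The northwest-corner (NW) plan assigns to $(i,j)$ the length shared by the two intervals. Write $V^2$ for its cost under $c$. The difference $V^2-D^2$ is the *coupling excess* of Anonymous (2027). It is governed by the cross-difference

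$$\mathcal X(G,G';F,F')=c(G,F')+c(G',F)-c(G,F)-c(G',F').$$

We use Hoffman's theorem: for any cost matrix, the NW plan is optimal if its cross-differences are nonnegative for all $i<i'$ and $j<j'$ (Hoffman, 1963). This is the Monge property.

### 2.2 Ellipsoid Inclusion under Projection

For $r>0$, define the ellipsoid

$$E_r(G)=\{\mu+r\Sigma^{1/2}u:\|u\|\le1\}.$$

Its support function is $\langle\mu,\theta\rangle+r\sqrt{\theta^{\mathsf T}\Sigma\theta}$. For $G'=\mathcal N(\mu',\Sigma')$, the inclusion $E_r(G)\subseteq E_r(G')$ therefore means

$$|\langle\mu'-\mu,\theta\rangle|\le r\Big(\sqrt{\theta^{\mathsf T}\Sigma'\theta}-\sqrt{\theta^{\mathsf T}\Sigma\theta}\Big)\quad\text{for all }\theta. \tag{1}$$

The sliced Gaussian cost is the squared $L^2$ distance on the sphere between support functions at $r=1$. Its cross-difference integrates a product of two increments, so it is nonnegative under inclusion. This suggests inclusion as an order for sorting.

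Costs in the full space need not inherit that property. For a unit vector $v$ and $0<\epsilon<1$, put

$$\Sigma_\epsilon(v)=\epsilon I+\frac{vv^{\mathsf T}}{1-\epsilon}.\qquad\text{Then}\quad E_r\big(\mathcal N(\mu,\epsilon^2I)\big)\subseteq E_r\big(\mathcal N(\mu\pm rv,\Sigma_\epsilon(v))\big), \tag{2}$$

by Lemma 5 with $\gamma=1/\epsilon$. Take two such pairs with $r=1$, $\mu=0$, the plus sign, and directions $(1/2,\pm\sqrt3/2)$. As $\epsilon\to0$, half the cross-difference tends to $-1$ for the Cholesky cost $\|\mu-\nu\|^2+\|L_\Sigma-L_\Lambda\|_F^2$. It tends to $-1/4$ when principal roots replace Cholesky factors, and to $0$ for BW. A Monge inequality for BW must therefore use the optimal alignment of factors.

## 3 Nested Gaussian Mixtures

Call a mixture **$r$-nested** if its components can be listed so that

$$E_r(G_1)\subseteq E_r(G_2)\subseteq\cdots\subseteq E_r(G_K).$$

The property does not involve the weights and is preserved by invertible affine maps. By (1), it becomes weaker as $r$ increases. The same formula gives three examples.

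- Components with a common mean and $\Sigma_1\preceq\cdots\preceq\Sigma_K$ are $r$-nested for every $r>0$. This includes a Gaussian signal observed with an unknown level of correlated noise.
- Variance–mean mixtures with components $\mathcal N(\mu+s\beta,s\Sigma)$ and $0<s\le s_{\max}$ are $r$-nested whenever $r\ge2\sqrt{s_{\max}}\,\|\Sigma^{-1/2}\beta\|$.
- Components with $\Sigma_1\prec\cdots\prec\Sigma_K$ and arbitrary means are $r$-nested for some $r$.

Distinct nested components have strictly increasing covariance traces, again by (1). **From now on, $V$ uses the order of increasing trace.** For other mixtures, ties may be broken lexicographically. Like the Hilbert order, this order is prepared without knowing the comparison partner.

**Computational cost.** For $N=K+M$, sorting uses $O(N\log N)$ comparisons. The NW plan has at most $N-1$ edges, so pricing it takes $O(Nd^3)$ time.

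## 4 Order Geometry and Comparison with MW

Appendix A contains all proofs.

### 4.1 A Self-Dual Order on Gaussians

**Theorem 1 (Monge inequality under inclusion).** *For Gaussians $G,G'$ on $\mathbb R^d$, the inclusion $E_1(G)\subseteq E_1(G')$ holds if and only if*

$$c(G,F)+c(G',F')\le c(G,F')+c(G',F)$$

*for all $F,F'$ with $E_1(F)\subseteq E_1(F')$.*

The forward implication says that pairing inner with inner and outer with outer is never worse than exchanging them. The converse says that no further pair can be added to the inclusion order without losing this property. In a Euclidean space, self-dual cones play the same role. BW geometry is curved, yet it carries such an order globally.

### 4.2 Coupling Excess over MW

**Theorem 2 (Exactness and sharp approximation).** *If $\mathcal P$ is $r$-nested and $\mathcal Q$ is $r'$-nested, then*

$$D^2\le V^2\le\max\{1,rr'\}\,D^2.$$

*For every $d$ and every $r=r'$, the factor is best possible. If $d\ge2$, $rr'\le1$, and the consecutive covariance increments of one mixture are positive definite, then the NW plan is the unique optimal plan.*

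Thus sorting computes MW exactly between any two $1$-nested mixtures, whatever their weights, sizes, and orientations. One stored radius per mixture certifies all pairwise comparisons. No such multiplicative bound holds over all mixtures for any deterministic canonical order (Anonymous, 2027, Remark 11).

The exact class also has a description that mentions no order.

**Theorem 3 (Recovery of affine correspondences).** *A mixture $\mathcal P$ is $1$-nested if and only if, for every invertible affine map $T$, sending each component $G_i$ to $T_\#G_i$ is an optimal MW plan from $\mathcal P$ to $\sum_i a_i\delta_{T_\#G_i}$.*

If even two of the ellipsoids are incomparable, some affine deformation makes MW prefer a false correspondence.

### 4.3 Dependence on Dimension and Conditioning

For $d\ge2$, the examples that make Theorem 2 sharp are nearly singular. For well-conditioned covariances, a moving ellipsoid must grow appreciably in many directions, and each direction favors ordered matching.

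Let $R_*(d,\kappa)$ be the supremum of the numbers $R$ with the following property: $V=D$ whenever $\mathcal P$ is $r$-nested, $\mathcal Q$ is $r'$-nested, $rr'\le R$, and every covariance has condition number at most $\kappa$. Theorem 2 gives $R_*\ge1$. Put

$$x=\max\{1,d/\kappa\},\qquad \omega=\sqrt{\frac{x}{1+\ln x}}.$$

**Theorem 4 (Sharp order of the exact range).** *For all $d\ge1$ and $\kappa\ge2$,*

$$\omega/3\le R_*(d,\kappa)\le4\omega.$$

*Under the same conditioning bound, $r$-nested and $r'$-nested mixtures satisfy $V^2\le\max\{1,3rr'/\omega\}\,D^2$.*

For fixed $\kappa$ and equal radii, nesting guarantees exactness up to a radius of order $(d/\log d)^{1/4}$ standard deviations, and no further. The logarithm appears because about $\log d$ distinct eigenvalues can produce cancellations in the covariance term.

## 5 Discussion and Conclusion

Inclusion of Gaussian ellipsoids reduces mixture transport to sorting. The condition is checked one mixture at a time and does not depend on coordinates. When $rr'\le1$, the trace order removes the coupling excess, so any remaining error under Cholesky pricing comes from factor alignment.

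Nesting describes mixtures whose components differ mainly in spread. It does not cover separated clusters of equal size. It also does not contain the collinear class of Anonymous (2027), which permits pure translations but ties the two mixtures to one line. Our results concern two marginals. Whether an optimal MW reduction of a nested mixture always merges consecutive components remains open here.

## AI USE STATEMENT

An AI system produced the results, proofs, and text. The proofs have not been machine-checked.

## REPRODUCIBILITY STATEMENT

No claim depends on numerical experiments. Appendix A proves all four theorems and specifies the extremal examples.

## A COMPLETE PROOFS

We join nested ellipsoids by a path and bound the mixed derivative of $f$ along two such paths. Integration gives the inequality behind all four theorems.

### A.1 Paths between Nested Ellipsoids

**Lemma 5 (Inclusion and interpolation).** *Let $G=\mathcal N(\mu,\Sigma)$ and $G'=\mathcal N(\mu+rv,\Sigma')$ with $v\ne0$. Then $E_r(G)\subseteq E_r(G')$ if and only if*

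$$\Sigma'\succeq\gamma\Sigma+\frac{\gamma}{\gamma-1}vv^{\mathsf T}\quad\text{for some }\gamma>1. \tag{3}$$

*In that case a smooth SPD path $(\Sigma_t)_{t\in[0,1]}$ joins $\Sigma$ to $\Sigma'$ and satisfies*

$$\dot\Sigma_t\succeq\lambda_t\Sigma_t+\lambda_t^{-1}vv^{\mathsf T},\qquad\lambda_t>0. \tag{4}$$

*If both endpoints have condition number at most $\kappa$, so does every $\Sigma_t$.*

Criterion (3) is standard in ellipsoidal calculus. When $v=0$, inclusion is simply $\Sigma\preceq\Sigma'$, and we use the straight segment.

*Proof.* Condition (3) implies (1) because $(s+t)^2\le\gamma s^2+\frac{\gamma}{\gamma-1}t^2$.

Conversely, put $A=\Sigma'^{-1/2}\Sigma^{1/2}$ and $y=-\Sigma'^{-1/2}v$. Inclusion says that $\|Au+y\|\le1$ whenever $\|u\|\le1$. The S-lemma states that if $p_0,p_1$ are real quadratic functions, $p_1$ is positive somewhere, and $p_0\ge0$ wherever $p_1\ge0$, then $p_0\ge\eta p_1$ everywhere for some $\eta\ge0$. Hence

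$$\|Au+y\|^2\le\eta\|u\|^2+1-\eta\quad\text{for all }u.$$

Taking $u=0$ gives $\eta<1$, and taking $u$ large gives $\eta>0$. By scaling and continuity, $\|Au+sy\|^2\le\eta\|u\|^2+(1-\eta)s^2$ for all real $s$. Thus the matrix $[A/\sqrt\eta,\ y/\sqrt{1-\eta}]$ is a contraction, and

$$AA^{\mathsf T}/\eta+yy^{\mathsf T}/(1-\eta)\preceq I.$$

This is (3) with $\gamma=1/\eta$.

For the path, set

$$\alpha_t=1+(\gamma-1)t,\qquad\lambda_t=\frac{\gamma-1}{\alpha_t},\qquad\Sigma_t=\alpha_t\Big((1-t)\Sigma+\frac t\gamma\Sigma'\Big).$$

Then $\dot\Sigma_t=\lambda_t\Sigma_t+(\alpha_t/\gamma)(\Sigma'-\gamma\Sigma)$, so (3) gives (4). Finally, $\Sigma_t$ is a nonnegative combination of the endpoints. Such combinations preserve $\lambda_{\max}\le\kappa\lambda_{\min}$, since $\lambda_{\max}$ is subadditive and $\lambda_{\min}$ is superadditive. □

### A.2 A Cauchy Form Inequality

For $\delta_1,\dots,\delta_d>0$ and $z\in\mathbb R^d$, write

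$$\tau=\sum_i\delta_i,\qquad q(z)=\sum_{ik}\frac{z_iz_k}{\delta_i+\delta_k}=\int_0^\infty\Big(\sum_i z_ie^{-\delta_it}\Big)^2dt\ge0.$$

**Lemma 6 (Coefficient sums).** *Let $p_1,\dots,p_n>0$, $\sigma=\sum_jp_j$, and $b(s)=\prod_j\frac{s-p_j}{s+p_j}$. Then*

$$\Big|\sum_i z_i\Big|\le\sqrt{2\sigma q(z)}+\max_i|b(\delta_i)|\,\|z\|_1. \tag{5}$$

*In particular, $|\sum_i z_i|\le\sqrt{2\tau q(z)}$.*

The particular case is classical. For distinct $\delta_i$, it expresses the fact that the entries of the inverse Cauchy matrix sum to $2\tau$.

*Proof.* Let $b_j$ be the product of the first $j$ factors of $b$, with $b_0=1$. Define $\varphi_j(s)=\sqrt{2p_j}\,b_{j-1}(s)/(s+p_j)$. Direct calculation gives

$$b_{j-1}(s)-b_j(s)=\sqrt{2p_j}\,\varphi_j(s),\qquad\frac{b_{j-1}(s)b_{j-1}(t)-b_j(s)b_j(t)}{s+t}=\varphi_j(s)\varphi_j(t).$$

Put $\xi_j=\sum_i z_i\varphi_j(\delta_i)$ and $\tilde z_i=z_ib(\delta_i)$. Summing the two identities over $j$ yields

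$$\sum_i z_i-\sum_i\tilde z_i=\sum_j\sqrt{2p_j}\,\xi_j,\qquad\sum_j\xi_j^2=q(z)-q(\tilde z)\le q(z).$$

Cauchy–Schwarz proves (5). For the last claim, take $n=d$ and $p_j=\delta_j$. □

### A.3 The Mixed Derivative

Let $\mathcal B(H,J)$ be the mixed derivative of $f$ at $(\Sigma,\Lambda)$, in the symmetric directions $H$ for $\Sigma$ and $J$ for $\Lambda$.

The function $f$ is the sum of the square roots of the eigenvalues of $\Sigma\Lambda$. It is therefore invariant under $(\Sigma,\Lambda)\mapsto(S\Sigma S^{\mathsf T},S^{-\mathsf T}\Lambda S^{-1})$. Write $\Sigma^{1/2}\Lambda\Sigma^{1/2}=O\Gamma^2O^{\mathsf T}$, with $O$ orthogonal and $\Gamma=\operatorname{diag}(\delta_i)\succ0$. The choice $S=\Gamma^{1/2}O^{\mathsf T}\Sigma^{-1/2}$ sends both covariances to $\Gamma$.

We call these *balanced coordinates*. Directions transform with their covariances, and vectors transform by $v\mapsto Sv$ and $w\mapsto S^{-\mathsf T}w$. This preserves $\mathcal B(H,J)$, the product $\langle v,w\rangle$, and inequalities of the form (4).

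**Lemma 7 (Mixed derivative bound).** *If $H,J\succeq0$, then $\mathcal B(H,J)\ge0$, strictly when $H\succ0$ and $J\ne0$. Suppose further that*

$$H\succeq H_0=\lambda\Sigma+\lambda^{-1}vv^{\mathsf T},\qquad J\succeq J_0=\lambda'\Lambda+\lambda'^{-1}ww^{\mathsf T}$$

*with $\lambda,\lambda'>0$. With $z_i=v_iw_i$ in balanced coordinates,*

$$\mathcal B(H,J)\ge\tfrac12\Big(\sqrt{2\tau q(z)}+\|z\|_1\Big). \tag{6}$$

Since $\sum_i z_i=\langle v,w\rangle$, each of the two terms pays for half of the mean contribution.

*Proof.* Differentiating $f=\operatorname{tr}(\Lambda^{1/2}\Sigma\Lambda^{1/2})^{1/2}$ in direction $H$ gives $\frac12\operatorname{tr}(TH)$, where

$$T=\Lambda^{1/2}(\Lambda^{1/2}\Sigma\Lambda^{1/2})^{-1/2}\Lambda^{1/2},\qquad T\Sigma T=\Lambda.$$

In balanced coordinates $T=I$. Differentiating the last equation in direction $J$ gives $\dot T\Gamma+\Gamma\dot T=J$. Hence

$$\mathcal B(H,J)=\frac12\sum_{ik}\frac{H_{ik}J_{ik}}{\delta_i+\delta_k}=\frac12\int_0^\infty\operatorname{tr}\big(He^{-t\Gamma}Je^{-t\Gamma}\big)\,dt.$$

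The integral proves the positivity claims. By bilinearity it also gives $\mathcal B(H,J)\ge\mathcal B(H_0,J_0)$. Substitution in the sum yields

$$\mathcal B(H_0,J_0)=\frac{\lambda\lambda'\tau}{4}+\frac{q(z)}{2\lambda\lambda'}+\frac{\lambda}{4\lambda'}\|w\|^2+\frac{\lambda'}{4\lambda}\|v\|^2. \tag{7}$$

The first two terms sum to at least $\frac12\sqrt{2\tau q(z)}$. The last two sum to at least $\frac12\|v\|\|w\|\ge\frac12\|z\|_1$. □

### A.4 The Covariance Cross-Difference

Consider

$$G=\mathcal N(\mu,\Sigma),\quad G'=\mathcal N(\mu+rv,\Sigma'),\quad F=\mathcal N(\nu,\Lambda),\quad F'=\mathcal N(\nu+r'w,\Lambda').$$

Expanding the four costs gives

$$\tfrac12\mathcal X=rr'\langle v,w\rangle+Y,\qquad Y=f(\Sigma',\Lambda')-f(\Sigma',\Lambda)-f(\Sigma,\Lambda')+f(\Sigma,\Lambda). \tag{8}$$

**Proposition 8 (Covariance growth controls mean motion).** *Suppose $E_r(G)\subseteq E_r(G')$ and $E_{r'}(F)\subseteq E_{r'}(F')$.*

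1. *We have $Y\ge|\langle v,w\rangle|$.*
2. *The inequality is strict if $d\ge2$, $\Sigma'\succ\Sigma$, and $F\ne F'$.*
3. *If all four covariances have condition number at most $\kappa$, then $Y\ge(\omega/3)|\langle v,w\rangle|$.*

*Proof.* Join each pair of covariances by the path of Appendix A.1. Since $f$ is smooth on SPD pairs,

$$Y=\int_0^1\!\!\int_0^1\mathcal B(\dot\Sigma_s,\dot\Lambda_t)\,ds\,dt,$$

with $\mathcal B$ evaluated at $(\Sigma_s,\Lambda_t)$. It suffices to prove each bound for the integrand.

If $v=0$ or $w=0$, the right sides vanish and both velocities are positive semidefinite. Under the hypotheses of part 2, we also have $\dot\Sigma_s\succ0$ and $\dot\Lambda_t\ne0$. The first statement of Lemma 7 then settles all three parts. We may therefore assume $v,w\ne0$, so that (6) applies.

*Part 1.* Lemma 6 gives $\sqrt{2\tau q(z)}\ge|\sum_i z_i|$, and $\|z\|_1\ge|\sum_i z_i|$. Insert both bounds in (6).

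*Part 2.* The integrand is positive, which suffices if $\sum_i z_i=0$. If $z$ has entries of both signs, then $\|z\|_1>|\sum_i z_i|$. In the remaining case, all products $z_iz_k$ are nonnegative and $\sum_i z_i\ne0$. Since $d\ge2$,

$$2\tau q(z)\ge\frac{\tau}{\delta_{\max}}\Big(\sum_i z_i\Big)^2>\Big(\sum_i z_i\Big)^2.$$

*Part 3.* If $d\le\kappa$, then $\omega=1$ and part 1 applies. Otherwise $x=d/\kappa$. Both paths have condition number at most $\kappa$, and the $\delta_i^2$ are the eigenvalues of $\Sigma_s^{1/2}\Lambda_t\Sigma_s^{1/2}$. Thus $\delta_{\max}\le\kappa\delta_{\min}$.

Put $\ell=1+\ln x$. Apply Lemma 6 with $n=\lceil\sqrt\kappa\,\ell\rceil$ and every $p_j=\sqrt\kappa\,\delta_{\min}$. Then

$$\sigma\le2\kappa\ell\,\delta_{\min},\qquad\tau\ge d\,\delta_{\min},\qquad\max_i|b(\delta_i)|\le\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^n\le e^{-2\ell}\le\frac1x.$$

The number $\rho=\omega/\sqrt2$ satisfies $\rho^2\sigma\le\tau$ and $\rho\le x$. Multiplying (5) by $\rho$ gives

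$$\rho\,|\langle v,w\rangle|\le\sqrt{2\tau q(z)}+\|z\|_1.$$

Now (6) applies, and $\rho/2\ge\omega/3$. □

### A.5 Exactness and Its Converses

*Proof of Theorem 1.* The forward implication is (8) and Proposition 8 with $r=r'=1$.

For the converse, define for unit vectors $\theta$

$$m(\theta)=\langle\mu'-\mu,\theta\rangle,\qquad g(\theta)=\sqrt{\theta^{\mathsf T}\Sigma'\theta}-\sqrt{\theta^{\mathsf T}\Sigma\theta}.$$

We use the rank-one identity

$$f(\Sigma,s^2\theta\theta^{\mathsf T})=s\sqrt{\theta^{\mathsf T}\Sigma\theta},\qquad s\ge0. \tag{9}$$

Test against $F=\mathcal N(0,\epsilon^2I)$ and $F'=\mathcal N(\pm\theta,\Sigma_\epsilon(\theta))$, which are nested by (2). Letting $\epsilon\to0$ gives $\pm m(\theta)+g(\theta)\ge0$. This is (1) with $r=1$. □

*Proof of Theorem 2.* Feasibility of the NW plan gives $D\le V$. Put $R=\max\{1,rr'\}$, and let $c_R$ be the cost $c$ with its mean term divided by $R$. Then $c_R\le c\le Rc_R$.

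For two source components and two target components in nested order, half the cross-difference of $c_R$ equals $(rr'/R)\langle v,w\rangle+Y$. This is nonnegative by Proposition 8. Hoffman's theorem makes the NW plan optimal for $c_R$, so

$$V^2\le R\,\langle c_R,\pi^{\rm NW}\rangle=R\min_\pi\langle c_R,\pi\rangle\le RD^2. \tag{10}$$

Under the uniqueness hypotheses, part 2 of Proposition 8 makes every such cross-difference of $c$ positive. If an optimal plan charged both $(i,j')$ and $(i',j)$ with $i<i'$ and $j<j'$, moving mass to $(i,j)$ and $(i',j')$ would lower its cost. An optimal plan therefore has no such crossing, and the only plan without one is the NW plan.

For sharpness, only $r>1$ needs an example. Fix a unit vector $e$ and give equal weights to the components

$$\mathcal P:\ \mathcal N(0,\epsilon^2I),\ \mathcal N(re,\Sigma_\epsilon(e)),\qquad\mathcal Q:\ \mathcal N(re,\epsilon^2I),\ \mathcal N(0,\Sigma_\epsilon(e)).$$

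Both mixtures are $r$-nested by (2). Sorting pairs equal covariances, so $V^2=r^2$. The other permutation pairs equal means, and its cost tends to $1$. Hence $V^2/D^2\to r^2$. □

*Proof of Theorem 3.* An invertible affine map preserves inclusion. A $1$-nested mixture and its image thus have the same order and weights. Their NW plan sends each component to its image and is optimal by Theorem 2.

Conversely, let $G,G'$ be two components. Optimality of the stated plan gives $\mathcal X(G,G';T_\#G,T_\#G')\ge0$, since otherwise an exchange would lower the cost. By continuity, this also holds for singular linear maps. Take $T=e\theta^{\mathsf T}$ with unit vectors $e,\theta$. With $m$ and $g$ as above, (9) gives

$$m(e)m(\theta)+g(e)g(\theta)\ge0.$$

The function $m$ is odd and $g$ is even. Choosing $e=-\theta$ gives $|m|\le|g|$. Adding the inequalities for $e$ and $-e$ gives $g(e)g(\theta)\ge0$, so $g$ does not take both signs. Thus either $|m|\le g$ everywhere or $|m|\le-g$ everywhere. By (1), one ellipsoid contains the other. Since this holds for every pair, the mixture is $1$-nested. □

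### A.6 The Threshold under Bounded Conditioning

*Proof of Theorem 4.* Repeat (10) with $R=\max\{1,3rr'/\omega\}$, using part 3 of Proposition 8. This proves the approximation bound and $R_*\ge\omega/3$.

For the upper bound, we construct a negative cross-difference whenever $rr'\ge4\omega$. Set

$$n=1+\Big\lfloor\frac{\ln x}{4\ln22}\Big\rfloor,\qquad p_j=\frac{\kappa(n+j-1)}{2n}\quad(1\le j\le n),\qquad\sigma=\sum_jp_j.$$

We have $n\le1+\ln x\le x\le d$ and $p_j\in[\kappa/2,\kappa)\subseteq[1,\kappa)$. The $d\times d$ matrix $\Gamma=\operatorname{diag}(p_1,\dots,p_n,1,\dots,1)$ therefore has condition number strictly below $\kappa$. Use its diagonal to define $\tau$ and $q$.

With $b$ as in Lemma 6, partial fractions give

$$1-b(s)=\sum_{j=1}^n\frac{y_j}{s+p_j},\qquad y_j=2p_j\prod_{i\ne j}\frac{p_j+p_i}{p_j-p_i}.$$

Extend $y$ by zeros to $\mathbb R^d$. Comparing the $1/s$ terms at infinity gives $\sum_jy_j=2\sigma$. Since $b(p_i)=0$, we also have $q(y)=\sum_{i\le n}y_i(1-b(p_i))=2\sigma$. The spacing of the $p_j$ gives

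$$\frac{|y_j|}{2p_j}\le\frac{(4n)^{n-1}}{(j-1)!\,(n-j)!}\le\frac{(8n)^{n-1}}{(n-1)!}\le(8e)^{n-1}\le22^{n-1}\le x^{1/4}.$$

Hence $\|y\|_1\le2\sigma x^{1/4}$.

Put $v_i=\sqrt{|y_i|}$, $w_i=-\operatorname{sign}(y_i)\,v_i$, and $\lambda=(2q(y)/\tau)^{1/4}$. For $h>0$, define $G=\mathcal N(0,\Gamma)$ and

$$G_h=\mathcal N\big(rhv,\ (1+\lambda h)(\Gamma+hvv^{\mathsf T}/\lambda)\big),\qquad F_h=\mathcal N\big(r'hw,\ (1+\lambda h)(\Gamma+hww^{\mathsf T}/\lambda)\big).$$

Criterion (3), with $\gamma=1+\lambda h$ and displacements $hv$ and $hw$, gives $E_r(G)\subseteq E_r(G_h)$ and $E_{r'}(G)\subseteq E_{r'}(F_h)$. For small $h$, all condition numbers remain below $\kappa$.

The covariance velocities at $h=0$ are $H_0$ and $J_0$ from Lemma 7, with $\lambda'=\lambda$ and $z=-y$. Equation (7) gives $\mathcal B(H_0,J_0)=\sqrt{\tau\sigma}+\|y\|_1/2$, while $\langle v,w\rangle=-2\sigma$. By (8),

$$\lim_{h\downarrow0}\frac{\mathcal X(G,G_h;G,F_h)}{4\sigma h^2}\le-rr'+\frac12\Big(\sqrt{\tau/\sigma}+x^{1/4}\Big). \tag{11}$$

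It remains to bound the bracket. Our choice of $n$ gives $1+\ln x\le13.4\,n$. Since $\sigma\ge n\kappa/2$ and $\omega\ge1$,

$$\tau/\sigma\le1+2x/n\le28\,\omega^2.$$

Also $1+\ln x\le2\sqrt x$, so $x^{1/4}\le\sqrt2\,\omega$. The right side of (11) is therefore at most $-rr'+3.4\,\omega$, which is negative when $rr'\ge4\omega$.

For small $h$, the equally weighted mixtures on $\{G,G_h\}$ and $\{G,F_h\}$ then satisfy $V>D$. Thus $R_*\le4\omega$. □
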